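\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{argmin}

\title{Stein Regularizers for Pairwise CRFs:\\ Optimal Approximation Guarantees at Every Local Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \emph{Stein regularizers}, explicit node-wise convex regularizers under which every local minimum of the mean-field relaxation of a pairwise conditional random field (CRF) has a global approximation guarantee. This answers a question of L\^e-Huu and Alahari on regularized Frank-Wolfe. For arbitrary potentials on $d$ labels, every local minimum yields a labeling whose gain over a random labeling is within a factor $\cO(d^2\log(1/\gamma))$ of the optimal gain, whenever the latter is at least a fraction $\gamma\le 1/2$ of the total weight. We prove that, under the Unique Games Conjecture, no polynomial-time algorithm improves this by more than an absolute constant, for any $d$ and any small $\gamma$. For two labels we also match the leading constant, and we obtain ratios of $0.755$ for Max-Cut and $0.58$ for supermodular energies. The guarantees require no semidefinite program, no annealing and no particular initialization, and a perturbed regularized Frank-Wolfe reaches them in polynomially many iterations. Finally, we show that the entropic and Euclidean regularizers lose a factor polynomial in $1/\gamma$.
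\end{abstract}

\section{Introduction}

Mean field is the standard inference method for dense CRFs~\cite{KK}, because it stores one distribution per node and accesses the pairwise potentials only through a matrix-vector product. L\^e-Huu and Alahari~\cite{LA} showed that it belongs to a larger family, \emph{regularized Frank-Wolfe}, whose members minimize a nonconvex relaxation of the energy plus a regularizer chosen by the user. Their convergence analysis leads to stationary points, while their tightness analysis concerns global minima. They left open how good the points actually reached are, and asked for approximation guarantees on some classes of energies, such as supermodular ones.

In this paper, we answer this question with two contributions. First, we show that the regularizer can be chosen so that \emph{no} local minimum is bad, on \emph{any} pairwise energy. The first-order condition at a local minimum expresses its energy through the slope of the regularizer. The second-order condition bounds the global optimum through the curvature of the regularizer. Tying curvature to slope gives a differential equation, which is Stein's equation for a truncated Gaussian (\S\ref{sec:certificate}). With the resulting regularizers (\S\ref{sec:inst}), every local minimum of a CRF with $n$ nodes and $d$ labels recovers an $\Omega(1/(d^2\log(nd)))$ fraction of the optimal gain over a random labeling. The fraction is $\Omega(1/(d^2\log(1/\gamma)))$ when the optimal gain is at least $\gamma$ times the total weight (\S\ref{sec:multi}). For two labels we obtain constant ratios for Max-Cut and for supermodular energies (\S\ref{sec:two}). Regularized Frank-Wolfe finds such points efficiently (\S\ref{sec:conv}).

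Our second contribution concerns optimality. We prove a hardness result that matches both the factor $d^2$ and the logarithm (\S\ref{sec:multi}). Thus, in the worst case and up to an absolute constant, an arbitrary local minimum is as good as the output of any polynomial-time algorithm. For two labels the constant tends to one. We also show that the two regularizers implemented in~\cite{LA} lack this property, and that no two-label regularizer of the form we study reaches the Goemans--Williamson ratio (\S\ref{sec:limits}).

\section{Background}

\subsection{Continuous relaxation of MAP inference}
A pairwise CRF with $n$ nodes and $d\ge2$ labels has the energy
\[
E(x)=\tfrac12x^\top Px+u^\top x,\qquad
x\in\cX=\{x\in\RR^{nd}: x\ge0,\ \one^\top x_i=1\ \forall i\},
\]
where $P$ is symmetric with zero diagonal blocks. The vertices of $\cX$ are the labelings. Since $E$ is affine in each block $x_i$, block coordinate descent (BCD) rounds any $x\in\cX$ to a labeling without increasing the energy~\cite{LA}. It therefore suffices to find a good point of $\cX$.

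The ratio of an energy to the minimum energy changes when a constant is added, and approximating it is exp-APX-complete~\cite{LSH}. We use instead the \emph{gain} over a uniformly random labeling:
\[
\Gamma(x)=E(\bar x)-E(x),\qquad \Gamma^*=\max_{\cX}\Gamma,\qquad \bar x=\tfrac1d\one .
\]
The \emph{weight} of node $i$ is the largest change of energy that relabeling it can cause:
\[
\omega_i=\max_{x\in\cX}\max_{s,t}\big(\nabla E(x)_{is}-\nabla E(x)_{it}\big),\qquad \Omega=\sum_i\omega_i .
\]
For fixed $s,t$ this is a linear maximization over $\cX$, so it is easy to compute. Nodes of weight zero are irrelevant and are removed.

\paragraph{Two labels} For $d=2$ we use the spins $m_i=x_{i1}-x_{i2}\in[-1,1]$. As usual, linear terms $b_im_i$ are replaced by $b_im_0m_i$ with one extra node. A labeling $\sigma$ of the enlarged model gives the labeling $(\sigma_0\sigma_i)_i$ of the original one, with the same gain. We may thus write the gain as $Q(m)=m^\top Jm$, with $J$ symmetric and zero on the diagonal. Its maximum is $Q^*$. We put $w_i=\sum_j|J_{ij}|=\omega_i/4$ and $W=\sum_iw_i$.

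The \emph{agreement} of a labeling is $(W+Q)/2$, the weight of the pairs whose spins agree with the sign of $J_{ij}$. Max-Cut is the problem of maximizing it when $J\le0$.

\subsection{Regularized Frank-Wolfe}
Let $r$ be a strongly convex regularizer and $F=E+r$. With a constant stepsize $\eta$, the algorithm of~\cite{LA} iterates the map
\begin{equation}\label{eq:fw}
T(x)=x+\eta\,(p(x)-x),\qquad p(x)=\argmin_{p\in\cX}\{\inner{\nabla E(x),p}+r(p)\}.
\end{equation}
Parallel mean field corresponds to the negative entropy and $\eta=1$. From now on, gradients and Hessians are restricted to $V=\{v:\one^\top v_i=0\ \forall i\}$. We call $x$ \emph{$\delta$-stable} if
\[
\norm{\nabla F(x)}\le\delta\quad\text{and}\quad\nabla^2F(x)\succeq-\delta I,
\]
and \emph{stable} if this holds with $\delta=0$.

\section{Stein regularizers for inference}

\subsection{A certificate perspective}\label{sec:certificate}
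Consider two labels and $r(m)=2\sum_iw_iG(m_i)$, where $G$ is even and convex with derivative $g$. At a stable point,
\[
(Jm)_i=w_ig(m_i)\quad\forall i,\qquad J\preceq\diag\big(w_ig'(m_i)\big).
\]
Multiply the first condition by $m$, and evaluate the second at an optimal labeling. This gives
\[
Q(m)=\sum_iw_i\,m_ig(m_i),\qquad Q^*\le\sum_iw_i\,g'(m_i).
\]
The two sums can be compared term by term if, for some constants $\tau,\beta>0$,
\begin{equation}\label{eq:stein}
\tau g'(t)=\beta+t\,g(t).
\end{equation}
In that case $Q(m)\ge\tau Q^*-\beta W$.

A local minimum could still fail to be stable by resting against the boundary of the cube. The condition $g(1)=1$ prevents this, since $|(Jm)_i|\le w_i$. It fixes $\beta=\tau/S$, where
\begin{equation}\label{eq:S}
S=S(\tau)=\int_0^1e^{(1-t^2)/(2\tau)}\,dt=\sum_{k\ge0}\frac{\tau^{-k}}{(2k+1)!!}\ \ge\ \sqrt{\tau/e}\;e^{1/(2\tau)}.
\end{equation}
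(For the inequality, integrate over $[0,\sqrt\tau]$; we use it only for $\tau\le1$.) Thus the additive loss is exponentially small in $1/\tau$. In terms of $h(t)=t-g(t)$, equation~\eqref{eq:stein} reads $\tau h'-th=(\tau-\beta)-t^2$. This is Stein's equation~\cite{Stein} for the second moment of a Gaussian of variance $\tau$ conditioned on $[-1,1]$, which explains the name.

\subsection{Particular instantiations}\label{sec:inst}

\paragraph{Any number of labels} Fix $0<\tau\le1/2$. Let $g$ be the odd function given by
\[
g(t)=\frac1S\int_0^te^{(t^2-s^2)/(2\tau)}\,ds\quad(0\le t\le1),\qquad
g(t)=1+g'(1)(t-1)+d^3(t-1)^2\quad(t>1).
\]
It solves~\eqref{eq:stein} on $[-1,1]$. With $G(t)=\int_0^tg$, define
\begin{equation}\label{eq:rd}
r(x)=\frac1{(d+1)^2}\sum_i\omega_i\sum_sG\big((d+1)(x_{is}-\tfrac1d)\big).
\end{equation}
The update~\eqref{eq:fw} becomes
\[
p_{is}=\frac1d+\frac1{d+1}\,g^{-1}\Big(\frac{d+1}{\omega_i}\big(\nu_i-(Px+u)_{is}\big)\Big),
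\]
where the scalar $\nu_i$ normalizes $p_i$. This is a mean field step with a different activation function, and it costs one product $Px$.

\paragraph{Two labels} Here we obtain more by letting the spins overshoot and clipping them afterwards. Fix $\tau>0$ and $R\ge1$. Let $\varphi(t)=\max(-1,\min(1,t))$, and put
\[
\pi(t)=\exp\Big(-\frac1\tau\int_0^t\varphi\Big),\qquad
M=\frac{\int_0^R\varphi^2\pi}{\int_0^R\pi},\qquad
\tilde g(t)=t-\frac1{\tau\pi(t)}\int_0^t(M-\varphi^2)\pi .
\]
Then $\tilde g$ is odd, $\tilde g(R)=R$, and differentiation gives
\begin{equation}\label{eq:stein2}
\tau\tilde g'(t)=(\tau-M)+\varphi(t)\tilde g(t)-|t-\varphi(t)|.
\end{equation}
With $\tilde G(t)=\int_0^t\tilde g$, define
\begin{equation}\label{eq:r2}
r(m)=\frac2{R^2}\sum_iw_i\,\tilde G(Rm_i).
\end{equation}
The case $R=1$ is the regularizer of \S\ref{sec:certificate}.

Both regularizers are constant on labelings, as recommended in~\cite{LA}. Let
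\[
\cX_0=\{x\in\cX: x_{is}\le2/d\ \forall i,s\}.
\]
This set is invariant under the reflection $x\mapsto2\bar x-x$, and it equals $\cX$ when $d=2$.

\begin{lemma}\label{lem:basic}
The regularizers~\eqref{eq:rd} and~\eqref{eq:r2} are strongly convex and have Lipschitz Hessians on $\cX$. For every $x\in\cX$ we have $p(x)\in\cX_0$ and $\nabla E(x)+\nabla r(p(x))=0$. Every local minimum of $F$ over $\cX$ lies in $\cX_0$ and is stable.
\end{lemma}

\subsection{Relation to existing algorithms}
Logarithmic guarantees for the gain were previously obtained by Gaussian rounding of a semidefinite program (SDP). See~\cite{NRT,CW} for two labels, and~\cite{FL} for clipped rounding. H{\aa}stad~\cite{Has} treated $d$ labels, and his rounding also loses $d^2$ times a logarithm. For Max-Cut, the SDP gives $0.878$~\cite{GW}, and Trevisan's spectral algorithm~\cite{Tre} gives $0.614$ by Soto's analysis~\cite{Soto}.

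The closest result on local optima is due to Mei et al.~\cite{MMMO}. They study the Burer--Monteiro relaxation, which replaces each spin by a unit vector in $\RR^k$, and show that every local optimum yields the Max-Cut ratio $0.878\,(1-\frac1{k-1})$ for $k\ge3$. We keep one scalar per spin, and obtain a ratio that their bound reaches at $k=9$.

Several ingredients come from elsewhere. Bounding $Q^*$ by a diagonal matrix that dominates $J$ is the Delorme--Poljak certificate~\cite{DP}. Changing an objective to improve its local optima is the idea of non-oblivious local search~\cite{KMSV}, and comparing a local optimum with its complement appears in~\cite{FMV}. Jekel et al.~\cite{JSS} follow the Hessian of an energy corrected by a time-dependent separable potential, on random instances.

\section{Theoretical analysis}
All proofs are given in the appendices. Lemma~\ref{lem:basic} and Theorems~\ref{thm:multi} and~\ref{thm:two} remain valid, with the same proofs, if the weights are replaced by larger numbers.

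\subsection{Quality of local minima}\label{sec:multi}

\begin{theorem}\label{thm:multi}
Consider any pairwise CRF with the regularizer~\eqref{eq:rd}. Every $\delta$-stable point $x\in\cX_0$ satisfies
\[
\widehat\Gamma(x):=\max\{\Gamma(x),\Gamma(2\bar x-x)\}\ \ge\ \frac{\tau}{(d+2)^2}\Big(\Gamma^*-\frac{2\Omega}{S}\Big)-n\delta .
\]
In particular, this holds with $\delta=0$ at every local minimum of $F$ over $\cX$.
\end{theorem}

Below, $o(1)$ refers to $\gamma\to0$ and is uniform in $d$ and $n$.

\begin{corollary}\label{cor:multi}
For a value of $\tau$ that depends only on $\gamma\le1/2$, if $\Gamma^*\ge\gamma\Omega$ then every local minimum satisfies
\[
\widehat\Gamma(x)\ge\frac{\Gamma^*}{(2+o(1))\,(d+2)^2\ln(1/\gamma)} .
\]
For a value of $\tau$ that depends only on $n$ and $d$, every local minimum of every instance satisfies $\widehat\Gamma(x)\ge\Gamma^*/\cO(d^2\log(nd))$.
\end{corollary}

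The factor $d^2$ might look like an artifact of confining $x$ to the small set $\cX_0$. The next theorem shows that it belongs to the problem.

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. There are $\gamma_0>0$ and a function $C(\gamma)=(\frac12-o(1))\ln(1/\gamma)$ with the following property. For every fixed $d\ge2$ and $0<\gamma\le\gamma_0$, it is NP-hard, given a pairwise CRF on $d$ labels with $\Gamma^*\ge\gamma\Omega$, to find a labeling of gain at least $\Gamma^*/(C(\gamma)d^2)$.
\end{theorem}

For two labels, the logarithmic hardness is due to Khot and O'Donnell~\cite{KO}, and O'Donnell and Wu~\cite{OW} determined the exact trade-off for Max-Cut. Our reduction follows~\cite{KO}. To the best of our knowledge, the factor $d^2$ is new. A proof of the conjecture~\cite{Khot} has recently been announced~\cite{UGT}; we keep it as a hypothesis.

\subsection{Two labels and supermodular energies}\label{sec:two}

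\begin{theorem}\label{thm:two}
Consider any two-label CRF with the regularizer~\eqref{eq:r2}. Let $m$ be $\delta$-stable, and let $z_i=\varphi(Rm_i)$. Then
\[
Q(z)\ \ge\ \tau Q^*-(\tau-M)W-(R+\tau)n\delta .
\]
\end{theorem}

\begin{corollary}\label{cor:two}
At every local minimum, the point $z$ has the following guarantees. In \textup{(b)--(d)}, $R$ is large enough in terms of $\tau$ alone.
\begin{enumerate}
\item[(a)] If $Q^*\ge\gamma W$, then $Q(z)\ge Q^*/((2+o(1))\ln(1/\gamma))$, for $R=1$ and a suitable $\tau=\tau(\gamma)$.
\item[(b)] For $\tau=0.755$, the agreement is at least $0.755$ times the optimum. This includes Max-Cut.
\item[(c)] If the optimal agreement is at least $(1-\varepsilon)W$ and $\tau=1/\sqrt{3\varepsilon}$, the agreement is at least $(1-2\sqrt{\varepsilon/3})W$.
\item[(d)] Let $E$ be supermodular with arbitrary unary terms, and let $c$ be a constant with $c-E\ge0$ on all labelings. For $\tau=0.58$, rounding $z$ gives a $0.58$-approximation to the maximum of $c-E$.
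\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:hard} with $d=2$, the constant $2$ in (a) is the best possible. Part (d) treats the class singled out in~\cite{LA}. The algorithm cited there for comparison~\cite{BBK} has ratio $1/2$, though it also applies to non-pairwise functions.

\subsection{Convergence}\label{sec:conv}
Our guarantees concern stable points, so the algorithm must avoid saddles. We add small random perturbations to~\eqref{eq:fw}, as Jin et al.~\cite{Jin} do for gradient descent. Let $K\ge\max(2,nd,1/\delta)$ be an integer such that, on $\cX_0$ and restricted to $V$,
\begin{equation}\label{eq:K}
K^{-1}I\preceq\nabla^2r\preceq KI,\quad\nabla^2r\text{ is $K$-Lipschitz},\quad\norm P\le K,\quad\max F-\min F\le K .
\end{equation}

\paragraph{Algorithm 1 (perturbed regularized Frank-Wolfe)} Put $\eta=1/(2K^2)$, $\rho=K^{-26}$ and $N=120K^5$. Start from any $x\in\cX_0$ and repeat the following round.
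\begin{enumerate}
\item If $\norm{\nabla F(x)}>\rho^2$, replace $x$ by $T(x)$.
\item Otherwise, draw $\zeta$ uniformly from the unit sphere of $V$, replace $x$ by $(1-\rho^{3/2})x+\rho^{3/2}(\bar x+\zeta/d)$, and then apply $T$ a total of $N$ times.
\end{enumerate}
Return the BCD rounding of the best iterate, after reflection or clipping as in Theorem~\ref{thm:multi} or~\ref{thm:two}.

\begin{theorem}\label{thm:conv}
With either Stein regularizer and in exact arithmetic, Algorithm 1 visits a $\delta$-stable point of $\cX_0$ after an expected $K^{\cO(1)}$ iterations.
\end{theorem}

To bound $K$, scale the total weight to one and add $\varepsilon/n$ to every weight. This multiplies $\Omega$ or $W$ in our bounds by $1+\varepsilon$. Then $K$ is polynomial in $n,d,1/\varepsilon,1/\delta$ for fixed $\tau$ and $R$. For~\eqref{eq:rd} it is also polynomial in $e^{1/\tau}$, which covers both parts of Corollary~\ref{cor:multi}.

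\subsection{Limits of other regularizers}\label{sec:limits}

\begin{theorem}\label{thm:limits}
Consider two labels and $r(m)=2\sum_iw_iG(m_i)$, where $G$ is even, convex, continuous on $[-1,1]$ and $C^2$ on $(-1,1)$. Let $\phi:[-1,1]\to[-1,1]$ be any odd map, and put $z_i=\phi(m_i)$.
\begin{enumerate}
\item[(a)] Some instance has a strict local minimum at which the agreement of $z$ is less than $5/6$ of the optimum.
\item[(b)] Let $G'(t)=\lambda t$ (Euclidean) or $G'(t)=\lambda\artanh t$ (entropic). For all $\lambda>0$ and all small $\gamma$, some instance with equal weights and $Q^*\ge\gamma W$ has a strict local minimum with $Q(z)\le\cO(\gamma\log(1/\gamma))\,Q^*$.
\end{enumerate}
\end{theorem}

Thus the best agreement ratio of such a regularizer lies between $0.755$ and $5/6$. For the gain, the two variants of~\cite{LA} lose a factor of nearly $1/\gamma$ at every value of $\lambda$, where the Stein regularizer loses about $2\ln(1/\gamma)$.

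\section{Discussion \& conclusion}

\paragraph{Why does it work?} A much better labeling is a direction of negative curvature of $E$, and only the curvature of $r$ can hide it. The entropic and Euclidean regularizers let a node become rigid near the boundary while it contributes little gain. Equation~\eqref{eq:stein} makes every unit of curvature above a small baseline pay a fixed amount of gain.

\paragraph{How to tune $\tau$?} The second part of Corollary~\ref{cor:multi} and parts (b) and (d) of Corollary~\ref{cor:two} need no knowledge of the optimum. When $\gamma$ is unknown, it suffices to try the integers $1/\tau$ up to $\cO(\log(nd))$ and keep the best result.

\paragraph{Limitations} For $d\ge3$, our upper and lower bounds differ asymptotically by a factor $4(1+2/d)^2$. The polynomial in Theorem~\ref{thm:conv} has a high degree and says nothing about the five or ten iterations used in training. We report no experiments. For attractive Potts energies, graph cuts~\cite{BVZ} already give a factor two on the energy itself, so our results matter most for repulsive or learned label compatibilities.

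\appendix

\section{Proof of Lemma~\ref{lem:basic}}
Since $r$ is convex, the first-order condition at a local minimum $x$ of $F$ says that $x=p(x)$. We use this in both cases.

\paragraph{Any number of labels} On $[-1,1]$ we have $g'(t)=1/S+tg(t)/\tau$. Hence $g'$ is even, at least $1/S$, nondecreasing on $[0,\infty)$ and locally Lipschitz. This gives the first claim.

Minimize $\inner{\nabla E(x),p}+r(p)$ over the affine space $\bar x+V$. Fix a node $i$ and put $y_s=(d+1)(p_{is}-1/d)$. The optimality condition is
\[
g(y_s)=\frac{d+1}{\omega_i}\big(\nu_i-(Px+u)_{is}\big)\qquad\forall s,
\]
so the numbers $g(y_s)$ differ by at most $d+1$. Since $\sum_sy_s=0$, they either all vanish or take both signs. Therefore $|g(y_s)|<d+1\le g(1+1/d)$, which gives $|p_{is}-1/d|<1/d$. The affine minimizer thus lies in $\cX_0$ and in the relative interior of $\cX$, and so it is $p(x)$. In particular, a local minimum is interior, and hence stable.

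\paragraph{Two labels} Since $\tau\pi'=-\varphi\pi$, integration by parts gives
\begin{equation}\label{eq:M}
M=\tau\,\frac{\int_0^1\pi-\pi(R)}{\int_0^R\pi}<\tau .
\end{equation}
Also $M<1$ by definition. On $[0,1]$, equation~\eqref{eq:stein2} is~\eqref{eq:stein} with $\beta=\tau-M>0$ and $\tilde g(0)=0$, so $\tilde g'\ge\beta/\tau$. On $[1,R]$, solving~\eqref{eq:stein2} with $\tilde g(R)=R$ gives
\[
\tilde g(t)=t-(1-M)\big(1-e^{-(R-t)/\tau}\big),
\]
so $\tilde g'\ge1$. The right side of~\eqref{eq:stein2} is Lipschitz on $[-R,R]$. This proves the first claim.

In spin coordinates, the unconstrained optimality condition for $p$ is $\tilde g(Rp_i)=R(Jm)_i/w_i$. It has a solution $p_i\in[-1,1]$, because $\tilde g$ maps $[-R,R]$ onto itself and $|(Jm)_i|\le w_i$. Consequently $\nabla F=0$ at a local minimum $m$.

The Hessian $2(\diag(w_i\tilde g'(Rm_i))-J)$ splits over the connected components of $J$. On a component where all $|m_i|<1$, it is positive semidefinite by local minimality. If some $|m_i|=1$, then $|(Jm)_i|=w_i$, so all neighbors of $i$ are also at $\pm1$, and so is the entire component. By~\eqref{eq:stein2}, $\tau\tilde g'(R)=\tau-M+1>\tau$. The block of this component is therefore diagonally dominant with positive diagonal. \qed

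\section{Proofs of the approximation guarantees}

\subsection{Proof of Theorem~\ref{thm:multi}}
Put $D=d+1$, $v=x-\bar x$, $y=Dv$, and
\[
A_i=\sum_sy_{is}\,g(y_{is})\ge0,\qquad A=\sum_i\omega_iA_i .
\]
The gradient of $r$ has entries $\omega_ig(y_{is})/D$, and its Hessian is diagonal with entries $\omega_ig'(y_{is})$. Write $\Gamma(\bar x+v)=\ell(v)+q(v)$, where $\ell$ is linear and $q(v)=-\frac12v^\top Pv$.

\paragraph{First-order condition} Since $\nabla\Gamma=\nabla r-\nabla F$ and $\norm v\le\sqrt n$,
\[
\ell(v)+2q(v)=\inner{\nabla\Gamma(x),v}\ge A/D^2-\delta\sqrt n .
\]
Now $\widehat\Gamma(x)=q(v)+|\ell(v)|\ge q(v)+\ell(v)/2$. Hence $U=\widehat\Gamma(x)+\delta\sqrt n/2$ satisfies
\begin{equation}\label{eq:first}
0\le A\le2D^2U .
\end{equation}

\paragraph{Second-order condition} Let $B$ be the set of nodes $i$ with $|y_{is}|>1$ for some $s$. Since $g(1)=1$, we have $A_i\ge1$ on $B$. Let $x^*$ be an optimal labeling. Define $b\in V$ by $b_i=x_i^*-x_i$ for $i\notin B$, and $b_i=0$ for $i\in B$. The point $x+b\in\cX$ differs from $x^*$ only on $B$, so
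\[
\Gamma^*-\sum_{i\in B}\omega_i\le\Gamma(x+b)=\Gamma(x)+\inner{\nabla\Gamma(x),b}+q(b).
\]
By $\delta$-stability and $\norm b^2\le2n$, the right side is at most
\[
U+3n\delta+\sum_{i\notin B}\omega_i\sum_s\Big(\frac{g(y_{is})\,b_{is}}D+\frac{g'(y_{is})\,b_{is}^2}2\Big).
\]
For $|t|\le1$ we have $|g(t)|\le g'(t)=1/S+tg(t)/\tau$, as $g'$ is nondecreasing on $[0,1]$. Also $|b_{is}|\le1$ and $\sum_s|b_{is}|\le2$. With $\kappa=\frac1D+\frac12\le1$, the inner sum is therefore at most
\[
\kappa\sum_sg'(y_{is})|b_{is}|\le\kappa\Big(\frac2S+\frac{A_i}\tau\Big).
\]
For $i\in B$ we have $1\le\kappa A_i/\tau$, because $\tau\le1/2$. Summing over all nodes and using~\eqref{eq:first},
\[
\Gamma^*\le U+3n\delta+\frac{2\Omega}S+\frac{\kappa A}\tau
\le\frac{1+2D+D^2}{\tau}\,U+3n\delta+\frac{2\Omega}S .
\]
Since $1+2D+D^2=(d+2)^2\ge16$, rearranging gives the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:multi}}
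Let $L=\ln(1/\gamma)$. For small $\gamma$, take $1/\tau=2L+4\ln L$. By~\eqref{eq:S}, $1/S=\cO(\gamma L^{-3/2})$, so $2\Omega/S=o(\Gamma^*)$. For the remaining $\gamma\le1/2$, a small constant $\tau$ gives $2\Omega/S\le\Gamma^*/2$. This proves the first part.

For the second part, it suffices to show that $\Omega\le2n^2d^2\Gamma^*$ always holds. On labelings, write
\[
\Gamma(s)=\sum_ia_i(s_i)+\sum_{i<j}a_{ij}(s_i,s_j),
\]
where every term has mean zero in each of its arguments. The functions $a_i$ and $a_i+a_j+a_{ij}$ are conditional expectations of $\Gamma$ under the uniform distribution, so they are at most $\Gamma^*$. They have mean zero on $d$ and $d^2$ points respectively, so their ranges have length at most $d\Gamma^*$ and $d^2\Gamma^*$. Changing $s_i$ therefore changes $a_{ij}$ by at most $(d^2+d)\Gamma^*$. It follows that $\omega_i\le2nd^2\Gamma^*$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
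A $\delta$-stable point is also $\delta$-stable in spin coordinates. With $y=Rm$, in these coordinates
\[
\nabla F(m)_i=\frac2R\big(w_i\tilde g(y_i)-(Jy)_i\big),\qquad
\nabla^2F(m)=2\big(\diag(w_i\tilde g'(y_i))-J\big).
\]
Evaluating the Hessian at an optimal $\sigma\in\{\pm1\}^n$ gives $Q^*\le\sum_iw_i\tilde g'(y_i)+n\delta$. Since $|(Jz)_i|\le w_i$, we also have
\[
Q(z)=z^\top Jy-z^\top J(y-z)\ge\sum_iw_i\big(z_i\tilde g(y_i)-|y_i-z_i|\big)-Rn\delta .
\]
By~\eqref{eq:stein2}, the last sum equals $\tau\sum_iw_i\tilde g'(y_i)-(\tau-M)W$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}
Note that $S=\pi(1)^{-1}\int_0^1\pi$ and $\int_1^\infty\pi=\tau\pi(1)$. By~\eqref{eq:M}, $\tau-M=\tau/S$ when $R=1$, and
\[
M\to M_\infty=\frac{\tau S}{\tau+S}\qquad\text{as }R\to\infty .
\]

(a) Theorem~\ref{thm:two} reads $Q(z)\ge\tau(Q^*-W/S)$. Choose $\tau$ as in Corollary~\ref{cor:multi}.

(b) We have $W+Q(z)\ge\tau(W+Q^*)$ as soon as $M\ge2\tau-1$. For $\tau=0.755$, four terms of the series~\eqref{eq:S} give $S>1.58$. Hence $M_\infty>0.5108>2\tau-1$.

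(c) Since $e^{-t/\tau}\le\pi(t)\le1$ for $t\ge0$,
\[
1-M_\infty=\frac{\int_0^1(1-t^2)\pi}{\int_0^\infty\pi}<\frac2{3\tau}.
\]
From $Q^*\ge(1-2\varepsilon)W$ we get $Q(z)\ge(1-\frac2{3\tau}-2\tau\varepsilon)W=(1-4\sqrt{\varepsilon/3})W$.

(d) Write $f=c-E$ as
\[
f(\sigma)=\bar f+\sum_ib_i\sigma_i-\sum_{i<j}a_{ij}\sigma_i\sigma_j .
\]
Supermodularity of $E$ means $a_{ij}\ge0$. From $f(\one)+f(-\one)\ge0$ we get $\sum a_{ij}\le\bar f$. Evaluating $f$ at a labeling with $b_i\sigma_i=-|b_i|$ gives $\sum|b_i|\le\bar f+\sum a_{ij}\le2\bar f$. The enlarged model therefore has $W=\sum|b_i|+\sum a_{ij}\le3\bar f$.

It follows that $\bar f+Q(z)\ge\tau(\bar f+Q^*)$ as soon as $3M\ge4\tau-1$. For $\tau=0.58$, five terms of~\eqref{eq:S} give $S>1.83$. Hence $M_\infty>0.4404>(4\tau-1)/3$. \qed

\section{Proof of the hardness result (Theorem~\ref{thm:hard})}
A unique game consists of a distribution on the edges $(u,v)$ of a bipartite graph, and a permutation $\sigma_{uv}$ of $[k]$ for each edge. An assignment $l$ satisfies an edge if $l(v)=\sigma_{uv}(l(u))$. The conjecture~\cite{Khot} states that for every $\varepsilon>0$ there is a $k$ for which it is NP-hard to distinguish the following cases:
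\begin{itemize}
\item (yes) some assignment satisfies edges of weight at least $1-\varepsilon$;
\item (no) every assignment satisfies edges of weight at most $\varepsilon$.
\end{itemize}

Put $c=64\gamma$. Let $Z$ be a standard Gaussian, and define $t$ by $\EE(Z-t)_+^2=4c$. Then $t^2=(2+o(1))\ln(1/\gamma)$. Choose $\gamma_0$ so that $t\ge9$ and $c\le1/2$.

\paragraph{A quadratic form} Give each right vertex $v$ a table $Y_v:\{\pm1\}^k\to[-1,d-1]$. Let $Y_v^u$ be $Y_v$ with coordinate $\sigma_{uv}(j)$ renamed $j$, and let $f_u=\EE_{v\mid u}Y_v^u$. Let $\mathsf N$ be the noise operator that resamples each coordinate with probability $1/2$, and let $\mathsf M$ map a function to its mean. Define
\[
\mathsf L=2(1+c)\,\mathsf N-I-(1+2c+c/t)\,\mathsf M,\qquad
\Phi(Y)=\EE_u\inner{f_u,\mathsf Lf_u},
\]
where the inner product is taken under the uniform measure.

The operator $\mathsf N$ has eigenvalue $2^{-j}$ on Fourier level $j$. So $\mathsf L$ has eigenvalue $-c/t$ on level $0$, eigenvalue $c$ on level $1$, and eigenvalues in $[-1,-1/4]$ on higher levels. Since $\mathsf N$, $I$ and $\mathsf M$ are Markov operators, the coefficients of $\Phi$ in the table entries have absolute sum at most $4+4c+c/t\le7$.

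\paragraph{Yes case} Take $Y_v(\xi)=\frac{d-2}2+\frac d2\xi_{l(v)}\in\{-1,d-1\}$. Write $\Phi=\EE\inner{Y_v^u,\mathsf LY_{v'}^u}$, with $v,v'$ independent given $u$. With probability at least $1-2\varepsilon$ both edges are satisfied, and then the inner product is $cd^2/4-(c/t)(d-2)^2/4$. It is always at most $d^2$ in absolute value. Hence
\[
\Phi\ge\Phi_1-4\varepsilon d^2,\qquad\Phi_1=\frac{cd^2}4\Big(1-\frac1t\Big).
\]

\paragraph{No case} Consider first a function $f:\{\pm1\}^k\to[-1,d-1]$ whose level-one coefficients are at most $\zeta$ in absolute value. Let $\mu$ be its mean, $\ell$ its linear part, and $s^2=\EE\ell^2\le d^2$. Since $f\ge-1$,
\[
\EE(f-\mu-\ell)^2\ \ge\ \EE(-\ell-1-\mu)_+^2\ \ge\ \EE(sZ-1-\mu)_+^2-e(\zeta),
\]
where $e(\zeta)\ge0$ tends to $0$ with $\zeta$, uniformly in $k$ and $f$. Indeed, along any sequence with $\zeta\to0$ we may assume that $s$ and $\mu$ converge. Then $\ell$ converges in law to a (possibly degenerate) Gaussian by the central limit theorem, and $\EE\ell^4\le3d^4$ gives uniform integrability. Therefore
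\[
\inner{f,\mathsf Lf}\le cs^2-\tfrac14\EE(sZ-1-\mu)_+^2-\frac ct\mu^2+e(\zeta).
\]
If $1+\mu\le ts$, the first two terms have a nonpositive sum, by the definition of $t$. Otherwise $s<(1+\mu)/t$, and
\[
cs^2-\frac ct\mu^2\le\frac c{t^2}\big((1+\mu)^2-t\mu^2\big)\le\frac c{t(t-1)}=:\Phi_0 .
\]
In both cases $\inner{f,\mathsf Lf}\le\Phi_0+e(\zeta)$.

Let $\theta$ be the probability that $f_u$ has a level-one coefficient larger than $\zeta$ in absolute value, and assign such a coordinate $j$ to $u$. All coefficients of $Y_v$ are at most $d$ in absolute value. So at least a fraction $\zeta/(2d)$ of the neighbors $v$ of $u$ have $|\widehat Y_v(\sigma_{uv}(j))|\ge\zeta/2$. By Parseval's identity, each $v$ has at most $4d^2/\zeta^2$ coordinates with a coefficient this large; assign it one at random. The expected satisfied weight is at least $\theta\zeta^3/(8d^3)$, so $\theta\le8d^3\varepsilon/\zeta^3$. Thus all tables satisfy
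\[
\Phi\le\Phi_0+e(\zeta)+8d^5\varepsilon/\zeta^3 .
\]

\paragraph{The CRF} Create $N$ nodes for each table entry. To a node $i$ with label $s_i$ attach the value $X_i=d-1$ if $s_i=1$, and $X_i=-1$ otherwise. Substitute for each entry the average of its $N$ values. This turns $\Phi$ into $\sum_{i,j}A_{ij}X_iX_j$, with $\sum|A_{ij}|\le7$ and $\sum|A_{ii}|\le7/N$. Define the energy as $-\sum_{i\ne j}A_{ij}X_iX_j$.

Each $X_i$ has mean zero under a uniform label, so the gain of a labeling differs from $\Phi$ by at most $7d^2/N$. Moreover $\Omega\le14d^2$. Choose $\zeta$ small, then $\varepsilon$ small and $N$ large. Up to an arbitrarily small error, which also absorbs rounding the coefficients to rationals, $\Gamma^*\ge\Phi_1$ in the yes case and $\Gamma^*\le\Phi_0$ in the no case.

Since $\Phi_1\ge\frac{128}9\gamma d^2>14\gamma d^2$, the yes instances satisfy $\Gamma^*\ge\gamma\Omega$. Finally, $\Phi_1/\Phi_0=d^2(t-1)^2/4$. With $C(\gamma)=(t-2)^2/4$, an algorithm as in the statement would therefore distinguish the two cases. \qed

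\section{Convergence analysis (Theorem~\ref{thm:conv})}
By Lemma~\ref{lem:basic}, all iterates lie in $\cX_0$, and $\nabla F(x)=\nabla r(x)-\nabla r(p(x))$. By~\eqref{eq:K},
\[
\norm{\nabla F(x)}\le K\norm{x-p(x)},\qquad
\inner{\nabla F(x),x-p(x)}\ge K^{-1}\norm{x-p(x)}^2 .
\]
As $F$ is $2K$-smooth and $\eta=1/(2K^2)$, we obtain a decrease inequality of the kind proved in~\cite{LA}:
\begin{equation}\label{eq:dec}
F(T(x))\le F(x)-K\norm{T(x)-x}^2 .
\end{equation}
A round of the first type thus decreases $F$ by at least $\rho^4/(4K^5)$.

Consider a round of the second type that starts at a point $x$ which is not $\delta$-stable. Since $\rho^2\le\delta$, the Hessian $\nabla^2F(x)$ has an eigenvalue below $-\delta$. Let $H=\nabla^2r(x)$. There is then a vector $e\ne0$ with $\nabla^2F(x)e=-\lambda He$ and $\lambda\ge K^{-2}$. Put $a=He/\norm{He}$ and $\psi(y)=\inner{a,y-x}$.

\paragraph{Linearization} For $y\in\cX_0$ with $\norm{y-x}\le\rho$, we have
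\[
\nabla r(p(y))-\nabla r(x)=-\nabla F(x)-P(y-x).
\]
Hence $\norm{p(y)-x}\le2K^2\rho$. Since $\nabla^2r$ is $K$-Lipschitz, $p(y)-x$ equals $-H^{-1}P(y-x)$ up to an error of norm at most $3K^6\rho^2$. So $T(y)-x$ equals $(I-\eta H^{-1}\nabla^2F(x))(y-x)$ up to $\eta$ times this error, and
\[
|\psi(T(y))|\ge(1+\eta K^{-2})|\psi(y)|-3\eta K^6\rho^2 .
\]
If $|\psi(y)|\ge6K^8\rho^2$, the right side is at least $(1+\frac1{4K^4})|\psi(y)|$.

\paragraph{The perturbation} The diameter of $\cX_0$ is at most $K$. So the perturbed point $x'$ satisfies $\norm{x'-x}\le K\rho^{3/2}\le\rho/2$ and $F(x')\le F(x)+2K^3\rho^3$.

The variable $\inner{a,\zeta}$ is symmetric, with second moment $1/\dim V$ and fourth moment at most $3/(\dim V)^2$. By the Paley--Zygmund inequality and symmetry, with probability at least $1/24$,
\[
|\psi(x')|\ge\frac{\rho^{3/2}}{d\sqrt{2\dim V}}\ge\frac{\rho^{3/2}}{K^2}=\frac{\rho}{K^{15}}\ge6K^8\rho^2 .
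\]
On this event, $|\psi|$ grows geometrically while the iterates stay within distance $\rho$ of $x$. Since $(1+\frac1{4K^4})^N>K^{15}$, they leave that ball during the round. By~\eqref{eq:dec} and the Cauchy--Schwarz inequality, $F$ then falls from $F(x')$ by at least $K\rho^2/(4N)$. In all cases it does not rise above $F(x')$. The expected decrease over the round is thus at least
\[
\frac{K\rho^2}{96N}-2K^3\rho^3\ge\frac{\rho^2}{13000K^4}.
\]
Every round that starts at a point which is not $\delta$-stable therefore decreases $F$ by $K^{-\cO(1)}$ in expectation. The range of $F$ is at most $K$, so the expected number of such rounds is $K^{\cO(1)}$. \qed

\section{Proof of Theorem~\ref{thm:limits}}
Let $g=G'$, and let $g(1)$ denote the one-sided limit. A \emph{template} consists of a symmetric nonnegative matrix $J$, whose diagonal may be nonzero, positive weights $w_i\ge\sum_jJ_{ij}$, and a point $m$. Every $i$ must satisfy one of the following:
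\begin{itemize}
\item $|m_i|<1$, $(Jm)_i=w_ig(m_i)$ and $w_ig'(m_i)>\sum_jJ_{ij}$;
\item $|m_i|=1$ and $m_i(Jm)_i>w_ig(1)$.
\end{itemize}

\begin{lemma}\label{lem:template}
Every template gives an instance, with the same set of node weights, and a strict local minimum of it. Up to a common factor, they satisfy $W=\sum_iw_i$, $Q^*\ge\sum_{i,j}J_{ij}$ and $Q(z)=\sum_{i,j}J_{ij}\phi(m_i)\phi(m_j)$.
\end{lemma}
\begin{proof}
Let $N\equiv1\pmod4$ be a large prime and let $\chi$ be its Legendre symbol. Define the $N\times N$ matrices
\[
U=\frac{\one\one^\top-I}{N-1},\qquad C_{ab}=\frac{\chi(a-b)}{N-1}.
\]
Both are symmetric, with zero diagonal and absolute row sums equal to one. Also $U\one=\one$, $C\one=0$ and $\norm C=\sqrt N/(N-1)$. Take the instance
\[
J\otimes U\otimes I+\diag\Big(w_i-\sum_jJ_{ij}\Big)\otimes I\otimes C
\]
and the point $m\otimes\one\otimes\one$. The two terms have disjoint supports, so each copy of $i$ has weight $w_i$. The three formulas hold with the factor $N^2$, where the all-ones labeling bounds $Q^*$.

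The first-order conditions are inherited from the template, and they are strict on the boundary. On the interior coordinates, the Hessian without the second term is strictly diagonally dominant, with a margin independent of $N$. The second term has norm $\cO(N^{-1/2})$. So the point is a strict local minimum for large $N$.
\end{proof}

\paragraph{Proof of (a)} Suppose that every strict local minimum has ratio at least $5/6$. If $g'(0)>1/2$, the one-node template $m=0$, $w=1$, $J=1/2$ has ratio at most $2/3$. So $g'(0)\le1/2$.

Let $\mu$ be the first point of $(0,1)$ at which $g'=1$, or $\mu=1$ if there is none. Put $\psi(t)=g(\mu t)/\mu$, so that $0\le\psi'<1$ on $[0,1)$, and put $\Delta=1-\psi(1)>0$. For small $\varepsilon>0$, let $\rho=\psi(1)+\varepsilon<1$. Let $\kappa=\rho/\psi(1)$ if $\mu<1$ (in which case $\psi(1)>0$), and $\kappa=1$ if $\mu=1$. A node with $m_i=\pm\mu$, row sum $v>0$, field $(Jm)_i=\rho vm_i$ and weight $\kappa v$ satisfies the template conditions. Note that $\kappa\to1$ as $\varepsilon\to0$.

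The first template has two nodes at $\pm\mu$, each of weight $\kappa$. The diagonal entries of $J$ are $(1+\rho)/2$, and the off-diagonal ones are $(1-\rho)/2$. Its ratio is at most $(\kappa+\rho)/(\kappa+1)$, which tends to $1-\Delta/2$. Hence $\Delta\le1/3$.

For the second template, fix $t\in(0,1-\Delta]$ with $\psi'(t)>\psi(t)$. Put $f=\psi(t)$, which is positive, and $v=f(1-t)/(1-\rho)\ge f$. Take nodes $a_\pm$ at $\pm\mu t$ with weight $1$, and nodes $b_\pm$ at $\pm\mu$ with weight $\kappa v$. Up to symmetry, the nonzero entries are
\[
J_{a_\pm a_\pm}=J_{a_+a_-}=\tfrac12(\psi'(t)-f-\varepsilon),\qquad
J_{a_\pm b_\pm}=f,\qquad J_{b_\pm b_\pm}=v-f .
\]
Node $a_+$ has field $f\mu=g(\mu t)$ and row sum $\psi'(t)-\varepsilon$. Node $b_+$ has field $\rho v\mu$ and row sum $v$. So this is a template, and
\[
W=2(1+\kappa v),\qquad Q^*\ge2(\psi'(t)-\varepsilon+v),\qquad Q(z)\le2(v+f).
\]
Letting $\varepsilon\to0$ gives $\frac56(1+\psi'(t)+2v)\le1+2v+f$, now with $v\le f/\Delta$. Since $6\le2/\Delta$, we obtain
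\[
5\psi'(t)\le1+2v+6f\le1+4\psi(t)/\Delta .
\]
The outer inequality is trivial when $\psi'(t)\le\psi(t)$, so it holds on all of $(0,1-\Delta]$. This interval contains $2\Delta$. Gr\"onwall's inequality gives $1+4\psi(2\Delta)/\Delta\le e^{8/5}<5$, that is, $\psi(2\Delta)<\Delta$. But $\psi'\le1$ gives $\psi(2\Delta)\ge\psi(1)-(1-2\Delta)=\Delta$, a contradiction.

\paragraph{Proof of (b)} In both cases $g'(0)=\lambda$. If $\lambda>\gamma$, the one-node template $m=0$, $w=1$, $J=\gamma$ has $Q^*\ge\gamma W$ and $Q(z)=0$.

If $\lambda\le\gamma$, take $\lfloor2/\gamma\rfloor$ nodes of weight one. Two of them sit at $\pm\mu$, with diagonal entries $(1+\rho)/2$ and off-diagonal entries $(1-\rho)/2$. The others sit at $0$ and have zero rows. In the Euclidean case, take $\mu=1$ and $\rho=2\lambda$. In the entropic case, take $\mu=\sqrt{1-\lambda/2}$, so that $g'(\mu)=2$, and take $\rho=g(\mu)/\mu$.

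In both cases $\rho=\cO(\gamma\log(1/\gamma))$, so this is a template for small $\gamma$. It has $Q^*\ge2\ge\gamma W$ and $Q(z)\le2\rho\le\rho Q^*$. \qed

\end{document}
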